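# On the Failure of a Trust Region-CG Algorithm near Generic Smooth Solutions of the Inverse Gravimetry Problem on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Yuan analysed a trust region-cg algorithm under the tangential cone condition and tested it on the inverse gravimetry equation on a bounded interval. We ask whether the algorithm is locally convergent for that equation. Fix any positive lower and upper bounds on the depth of the interface. For a dense $G_\delta$ set of $C^\infty$ solutions we prove three statements. The solution is a $C^\infty$ limit of stationary points with nonzero residual. Each of its $C^\infty$ neighbourhoods contains an open set of initial guesses from which the algorithm, run in $L^2$ with exact or sufficiently accurate data, cannot fit the data without violating the depth bounds. Finally, the solution is a uniform limit of spurious strict local minimizers in $L^\infty$, which trap the Landweber iteration from open sets of initial guesses.

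**Key Words.** Nonlinear ill-posed problems, trust region-cg method, inverse gravimetry, local convergence, local minimizers

**AMS Subject Classifications:** 65J15, 65J20, 65K10, 31A25

## 1 Introduction

Iterative methods for an ill-posed equation $F(x)=y$, with data $\|y_\delta-y\|\le\delta$, usually work by decreasing
$$J(x)=\|y_\delta-F(x)\|^2 .$$
Their convergence theory rests on restrictions on the nonlinearity of $F$. The best known is the tangential cone condition: for some $\eta_0<1$ and all $x,\hat x$ near the solution $x^+$,
$$\|F(x)-F(\hat x)-F'(\hat x)(x-\hat x)\|\le \eta_0\|F(x)-F(\hat x)\|. \tag{1}$$
Conditions of this type are used for the Landweber iteration [7], the Newton-CG method [6] and trust region methods [1, 16].

Wang and Yuan [16] analyse a trust region-cg algorithm under (1). They test it on the inverse gravimetry problem [14], for which they do not verify (1). If the depth of the interface is taken as the unknown, which only translates their variable, the operator is
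$$F(x)(t)=\int_a^b\ln\frac{(t-s)^2+H^2}{(t-s)^2+x(s)^2}\,ds,\qquad t\in[c,d]. \tag{2}$$
*Does the algorithm converge for this problem whenever the solution is smooth and the initial guess is close enough to it?*

Later work has sought other sufficient conditions for convergence. Kindermann weakened (1) for gradient methods [10] and studied it for impedance tomography [11]. De Hoop, Qiu and Scherzer [3] assume Hölder stability, and Kaltenbacher [9] uses range invariance. Earlier, Hohage [8] proved logarithmic rates under nonlinearity conditions and observed them numerically for the related inverse potential problem. These results leave open whether (2) merely needs a better theory. We show that local convergence itself fails. We know of no earlier result of this kind for (2).

Let $X=L^2(a,b)$ and $Y=L^2(c,d)$, where $a<b$ and $c<d$ are arbitrary. Fix $0<z_0<z_1$ and put
$$D=\{x\in X: z_0\le x\le z_1\},\qquad \mathcal S=\{x\in C^\infty[a,b]: z_0<x<z_1\},\qquad \Lambda=\sup_{x\in D}\|F'(x)\|.$$
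The residual of $x$ is $u=y_\delta-F(x)$, and $x$ is *stationary* if $F'(x)^*u=0$. The case $\delta=0$ is always included.

**Theorem 1.1** *There is a dense $G_\delta$ set $\mathcal G\subset\mathcal S$ such that the following holds for $x^+\in\mathcal G$ and $y=F(x^+)$.*

*(i) Let $\mathcal O$ be a $C^\infty$ neighbourhood of $x^+$. There is $\sigma>0$ such that, for all data with $\delta$ small enough, $\mathcal O$ contains a real analytic stationary point whose residual has norm at least $\sigma$.*

*(ii) Fix $\mathcal O$ and the parameters of Algorithm 2.1 below. There are a nonempty open set $\mathcal U\subset\mathcal O$ and $\sigma>0$ such that, for $x_1\in\mathcal U$ and $\delta$ small enough,*
$$\|y_\delta-F(x_k)\|\ge\sigma\quad\text{as long as } x_1,\dots,x_k\in D. \tag{3}$$

*(iii) Every uniform neighbourhood of $x^+$ contains a strict $L^\infty$-local minimizer of $\|y-F(\cdot)\|$ with nonzero residual. It also contains a nonempty open subset $\mathcal U$ of $C[a,b]$ with the following property, for some $\sigma>0$. If $x_1\in\mathcal U$, $0<\rho\le\Lambda^{-2}$ and $\delta$ is small enough, the Landweber iterates $x_{k+1}=x_k+\rho F'(x_k)^*(y_\delta-F(x_k))$ all lie in $D$ and satisfy (3).*

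By (ii), if trial points outside $D$ are rejected, the discrepancy principle is never met. If they are allowed, the algorithm must leave $D$ before it can fit the data, however wide the bounds are. Part (i) does not depend on the inner product of $X$, and applies to every method that cannot leave a stationary point.

There is no conflict with the theorems of [16], because their hypothesis fails. For exact data and the point $\hat x$ in (i), the residual is orthogonal to $F'(\hat x)(x^+-\hat x)$, so (1) forces $\eta_0\ge1$. Since $\mathcal G$ is dense, (1) fails in every nonempty open subset of $\mathcal S$.

The proof starts from the observation that a stationary interface lies in the zero set of a harmonic function. Such level curves were studied in [5], and prescribing them by approximation is a known technique [4]. The difficulty here is that the harmonic function must be generated by the residual of the interface itself. We resolve this in Section 3. Sections 4, 5 and 6 prove the three parts of the theorem.

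## 2 The Trust Region-CG Algorithm

We recall the method of [16]. Its inner iteration is due to Toint [15] and Steihaug [13].

**Algorithm 2.1**

*STEP 1. Choose $x_1$, $\Delta_1>0$, $\tilde\omega>1$, $0<\tau<1$, $0\le\tau_0<\tau_2<1$ and $0<\tau_3<\tau_4<1<\tau_1$.*

*STEP 2. Put $u_k=y_\delta-F(x_k)$ and $A_k=F'(x_k)$. Stop if $\|u_k\|\le\tilde\omega\delta$.*

*STEP 3. Apply conjugate gradients to $\|u_k-A_k\xi\|^2$, starting from $\xi=0$. Follow the polygon of iterates until it meets $\|\xi\|=\Delta_k$, or until an iterate minimizes the model, satisfies $\|u_k-A_k\xi\|\le\tau\|u_k\|$, or exhausts a prescribed positive number of steps. Call the result $\xi_k$.*

*STEP 4. Let $r_k$ be the ratio of $Ared=J(x_k)-J(x_k+\xi_k)$ to $Pred=\|u_k\|^2-\|u_k-A_k\xi_k\|^2$. Put $x_{k+1}=x_k+\xi_k$ if $r_k>\tau_0$, and $x_{k+1}=x_k$ otherwise. Choose $\Delta_{k+1}$ in $[\tau_3\|\xi_k\|,\tau_4\Delta_k]$ if $r_k<\tau_2$, and in $[\Delta_k,\tau_1\Delta_k]$ otherwise. Increase $k$ and return to STEP 2.*

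At a stationary point $\xi_k=0$ and the iterate does not move. A trial point outside $D$ may either be evaluated or be rejected with $r_k=-\infty$. In [16], $Pred$ carries a factor $1/2$, which affects none of our arguments.

We identify $(s,z)$ with $\zeta=s+iz$ in the upper half-plane $\mathbb C_+$. For $w\in Y$ define
$$f_w(\zeta)=2\int_c^d\frac{w(t)}{\zeta-t}\,dt,\qquad V_w=\operatorname{Im}f_w .$$
Differentiating the kernel in (2) gives
$$[F'(x)^*w](s)=V_w(s,x(s)),\qquad (F(x)-F(\hat x),w)=\int_a^b\!\int_{\hat x(s)}^{x(s)}V_w\,dz\,ds. \tag{4}$$
Thus $x$ is stationary exactly when $V_u$ vanishes on its graph. Also
$$J(x)-J(x+\xi)=2\int_a^b\!\int_{x(s)}^{x(s)+\xi(s)}V_u\,dz\,ds-\|F(x+\xi)-F(x)\|^2. \tag{5}$$

On a compact subset of $\mathbb C_+$, each derivative of $V_w$ is bounded by $C\|w\|$. Hence, for $x,\hat x\in D$,
$$\begin{gathered}\|F(x)-F(\hat x)\|\le C\|x-\hat x\|_{L^1},\qquad \|F'(x)-F'(\hat x)\|\le C\|x-\hat x\|,\\ \|F(x)-F(\hat x)-F'(\hat x)(x-\hat x)\|\le C\|x-\hat x\|^2.\end{gathered} \tag{6}$$
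For $x\in\mathcal S$ and $\chi\in C_c^\infty(a,b)$, integration by parts gives
$$\|F'(x)(\chi\cos Ns)\|=O(N^{-j})\quad\text{for every } j. \tag{7}$$

**Lemma 2.2** *Every trial step of Algorithm 2.1 at a point $x$ with residual $u$ has the form*
$$\xi=\rho F'(x)^*p,\qquad \rho\ge0,\qquad \|u-p\|^2\le2(F'(x)^*u,\xi). \tag{8}$$

*Proof.* Let $A=F'(x)$, and let $p_l=u-A\xi^{(l)}$ be the residuals of the inner iterates that precede $\xi$. Each cg direction is a nonnegative combination of the vectors $A^*p_l$. So $\xi=\rho A^*p$, where $p$ is a convex combination of the $p_l$. Since $p_l\perp A\xi^{(l)}$ and the model decreases along the polygon,
$$\|u-p_l\|^2=\|u\|^2-\|p_l\|^2\le Pred\le2(A^*u,\xi).$$
Convexity of the norm gives (8). Q.E.D.

Gradient steps satisfy (8) with $p=u$. Levenberg-Marquardt steps satisfy it with $p=u-A\xi$.

**Lemma 2.3** *Let $\bar x\in D$ be stationary for the exact data, with residual $\bar u$. Let $x,x+\xi\in D$ satisfy (8), let $\delta\le1$, and put $e=\|x-\bar x\|+\delta$. Then*
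$$\|u-\bar u\|\le Ce,\qquad \|p-\bar u\|\le C\sqrt e,\qquad \|\xi\|\le C\rho(1+\rho)e. \tag{9}$$

*Proof.* The first bound follows from (6). As $F'(\bar x)^*\bar u=0$, (6) also gives $\|F'(x)^*u\|\le Ce$. Therefore $\|u-p\|^2\le Ce\|\xi\|$. This proves the second bound, because $e$ and $\|\xi\|$ are bounded. It also gives $\|\xi\|\le C\rho e+C\rho(e\|\xi\|)^{1/2}$, which implies the third. Q.E.D.

## 3 Interfaces with a Prescribed Field

Fix a polynomial $x_*\in\mathcal S$. The map $s\mapsto s+ix_*(s)$ has a holomorphic inverse $h_0$ near the graph of $x_*$. On that graph, $\operatorname{Im}h_0=0$ and $\partial_z\operatorname{Im}h_0=1/(1+x_*'^2)$. Define the bands
$$B=\{a\le s\le b,\ |z-x_*(s)|\le2\vartheta\},\qquad \hat B=\{a-\vartheta\le s\le b+\vartheta,\ |z-x_*(s)|\le3\vartheta\}.$$
We take $\vartheta$ so small that $z_0<z<z_1$ and $\beta_0<\partial_z\operatorname{Im}h_0<2$ on $\hat B$, for some $\beta_0\in(0,1)$.

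A *pattern* is a pair $(L,h)$ with two properties. The set $L$ is compact, has connected complement, and satisfies $\hat B\subset L\subset\mathbb C_+$. The function $h$ is continuous on $L$, holomorphic in its interior, and equal to $h_0$ or to $-h_0$ on $\hat B$.

Write $|\cdot|_L$ for the maximum norm on $L$. If $|V_p-\operatorname{Im}h|_L$ is small, interior estimates and the implicit function theorem show that the zeros of $V_p$ in $B$ form the graph of a real analytic function $x[p]$. Moreover $x[p]\to x_*$ in $C^\infty$ as $|V_p-\operatorname{Im}h|_L\to0$.

We use Mergelyan's theorem [12, Theorem 20.5]: on a compact set with connected complement, a continuous function that is holomorphic in the interior is a uniform limit of polynomials. After a horizontal translation we may assume $0\in(c,d)$.

**Lemma 3.1** *For every pattern, $h$ is a uniform limit on $L$ of functions $P(-1/\zeta)$, where $P$ is a real polynomial of odd degree $n\ge3$ with $P'>0$ on $\mathbb R$ and with $n-1$ distinct critical values.*

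*Proof.* Let $L'$ be the image of $L$ under $\omega=-1/\zeta$, and choose $\max_{L'}|\omega|<R<R'$. Consider three disjoint compact sets: $L'$, its mirror image in $\mathbb R$, and a thin symmetric rectangle containing $[-R',R']$ in its interior. Their union has connected complement.

Approximate $h(-1/\omega)$ on the first set, its reflection on the second, and $\omega$ on the third. Taking real parts of the coefficients gives a real approximating polynomial, whose derivative is positive on $[-R',R']$. Now add $(\omega/R)^n$ with $n$ odd and large. This term is small on $L'$ and makes the derivative positive on all of $\mathbb R$.

The polynomials of degree $n$ with fewer than $n-1$ distinct critical values lie in a proper algebraic set. A small real perturbation therefore gives the last property. Q.E.D.

The next lemma produces interfaces at which the null space of $F'(x)^*$ is nontrivial, but is nearly one-dimensional as seen from $L$.

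**Lemma 3.2** *Given a pattern and a small $\varepsilon>0$, there is $w_0\in Y$ with $|V_{w_0}-\operatorname{Im}h|_L\le\varepsilon$ and the following property. If $F'(x[w_0])^*w=0$, then for some $\lambda\in\mathbb R$,*
$$|V_w-\lambda V_{w_0}|_L\le\varepsilon\|w\|/\|w_0\|. \tag{10}$$

*Proof.* Take $P$ from Lemma 3.1, with error at most $\varepsilon/2$. Below, $\gamma>0$ is small, and constants may depend on $P$ but not on $\gamma$ or $w$.

*Step 1: the choice of $w_0$.* The map
$$\zeta=-1/\omega-\gamma^2\omega,\qquad \operatorname{Im}\zeta=(|\omega|^{-2}-\gamma^2)\operatorname{Im}\omega, \tag{11}$$
sends the half-disc $\{\omega\in\mathbb C_+:|\omega|<1/\gamma\}$ conformally onto $\mathbb C_+$, and its semicircle onto $[-2\gamma,2\gamma]$. Its inverse $\omega_\gamma$ tends to $-1/\zeta$ uniformly on $L$.

The bounded harmonic function $\operatorname{Im}P(\omega_\gamma)$ has boundary values supported in $[-2\gamma,2\gamma]$ and bounded by $C\gamma^{-n}$. By Poisson's formula it equals $V_{w_0}$ for some $w_0\in Y$ with
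$$\|w_0\|\le C\gamma^{1/2-n}. \tag{12}$$
For small $\gamma$ we have $|V_{w_0}-\operatorname{Im}h|_L\le\varepsilon$.

Let $\Gamma$ be the image under $\omega_\gamma$ of the graph of $x[w_0]$, and let $F'(x[w_0])^*w=0$. Then $\varphi(\omega)=f_w(\zeta(\omega))$ is holomorphic in the half-disc, and both $\varphi$ and $P$ are real on $\Gamma$.

*Step 2: $\varphi$ is a function of $P$.* Let $\Omega$ be the disc $|Z|<M=c_0\gamma^{-n}$, with $c_0$ so small that $P^{-1}(\Omega)\subset\{|\omega|<1/(2\gamma)\}$. For small $\gamma$, it contains $P(\Gamma)$ and all critical values of $P$.

Let $\mathcal V$ be the set of values of $P$ at its critical points in $\mathbb C_+$. There are no real critical points, so the other critical values form the conjugate set $\overline{\mathcal V}$. Since the critical values are distinct, $\mathcal V\cap\overline{\mathcal V}=\emptyset$. In particular, none is real.

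Hence $P^{-1}((-M,M))$ consists of $n$ disjoint analytic arcs, each mapped bijectively onto $(-M,M)$. One is a real interval and the others avoid $\mathbb R$. The arc containing $\Gamma$ thus lies in $\mathbb C_+$. It defines a branch $Q$ of $P^{-1}$ near $(-M,M)$.

Join each point of $\mathcal V$ to $\partial\Omega$ by a slit that avoids $\mathbb R$, so that all slits and their mirror images are pairwise disjoint. Let $U$ be $\Omega$ with the slits removed, but not their mirror images. The sets $U^\pm=U\cap\{\pm\operatorname{Im}Z>0\}$ are simply connected.

Since $P^{-1}(U^\pm)$ avoids $\mathbb R$, the map $P:P^{-1}(U^\pm)\cap\mathbb C_+\to U^\pm$ is proper. It has no critical points, so it is a trivial covering. Therefore $Q$ extends holomorphically to $U$, with values in the half-disc.

The function $G=\varphi\circ Q$ is holomorphic on $U$ and real on the interval $P(\Gamma)$. Its reflection $\overline{G(\bar Z)}$ is holomorphic on the mirror image $U^*$ of $U$, and agrees with $G$ on the connected set $U\cap U^*$. As $U\cup U^*=\Omega$, the function $G$ extends holomorphically to $\Omega$ and is real on $(-M,M)$.

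Choose $c_1\in(0,1/2)$ so that $|P|<M$ for $|\omega|\le c_1/\gamma$. The identity theorem gives
$$\varphi=G\circ P\quad\text{on }\{\omega\in\mathbb C_+:|\omega|<c_1/\gamma\}.$$

*Step 3: $G$ is nearly affine.* Let $a_n$ be the leading coefficient of $P$, and let $|Z|=a_n(c_1/2\gamma)^n$. As $\gamma\to0$, uniformly in $Z$, the roots of $P(\omega)=Z$ have modulus $(1+o(1))c_1/(2\gamma)$ and arguments spaced by $2\pi/n+o(1)$. Since $n\ge3$, one root has $\operatorname{Im}\omega\ge|\omega|/3$.

At that root $\operatorname{Im}\zeta\ge\gamma/C$, by (11). The Cauchy-Schwarz inequality gives
$$|G(Z)|=|f_w(\zeta)|\le C\gamma^{-1/2}\|w\|.$$
By Cauchy's estimates, on any fixed bounded set,
$$|G(Z)-G(0)-G'(0)Z|\le C\gamma^{2n-1/2}\|w\|.$$
Put $Z=P(\omega_\gamma(\zeta))$ with $\zeta\in L$, take imaginary parts, and let $\lambda=G'(0)$. By (12),
$$|V_w-\lambda V_{w_0}|_L\le C\gamma^{n}\|w\|/\|w_0\|.$$
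This is (10) when $\gamma$ is small. Q.E.D.

**Proposition 3.3** *Fix a pattern and $\kappa,\varepsilon>0$. Every $C^\infty$ neighbourhood of $x_*$ contains a real analytic $x_0$ with the following property. Suppose that $v\in Y$ and a signed measure $\mu$ on $L$ satisfy*
$$(v,p)=\int V_p\,d\mu\quad(p\in Y),\qquad \int\operatorname{Im}h\,d\mu\ge\kappa|\mu|(L)>0 .$$
*Then the orthogonal projection of $v$ onto the null space of $F'(x_0)^*$ is $\lambda w$, where $\lambda>0$ and $|V_w-\operatorname{Im}h|_L\le\varepsilon$. Consequently*
$$\inf_{\psi\in C^\infty[a,b]}\|v+F'(x_0)\psi-\lambda w\|=0. \tag{13}$$

*Proof.* Apply Lemma 3.2 with a small $\varepsilon'\le\min(\varepsilon/3,\kappa/4)$, and put $x_0=x[w_0]$. Normalize $|\mu|(L)=1$, and let $\tilde w$ be the projection of $v$. Then
$$\kappa/2\le\kappa_0:=(v,w_0)=(\tilde w,w_0)\le\|\tilde w\|\,\|w_0\|.$$
By (10), for some $\lambda$,
$$|V_{\tilde w}-\lambda V_{w_0}|_L\le\varepsilon'\|\tilde w\|^2/\kappa_0\le\|\tilde w\|^2/2.$$
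Hence $\|\tilde w\|^2=(v,\tilde w)\le\lambda\kappa_0+\|\tilde w\|^2/2$. So $\lambda>0$ and $|V_{\tilde w}-\lambda V_{w_0}|_L\le2\varepsilon'\lambda$. Take $w=\tilde w/\lambda$. Relation (13) holds because $v-\tilde w$ lies in the closure of the range of $F'(x_0)$. Q.E.D.

## 4 Stationary Points near the Solution

We first show that stationary points survive a perturbation of the data proportional to the residual.

**Lemma 4.1** *Let $x_0\in\mathcal S$. Suppose that $V_w=0$ and $\beta:=\partial_zV_w>0$ on its graph. There are $\theta>0$ and a sequence of numbers $\nu\downarrow0$ with the following property. If $\varepsilon$ is small enough, independently of $\nu$, and*
$$\|y_\delta-F(x_0)-\nu w\|\le\theta\varepsilon\nu/2, \tag{14}$$
*then there is a real analytic stationary point $\bar x$ with residual $\nu(w+q)$, where $\|q\|\le\varepsilon$ and $\|\bar x-x_0\|_{C^r}\le C_r\varepsilon$ for every $r$.*

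*Proof.* Let $A=F'(x_0)$ and $T=A\beta^{-1}A^*\ge0$. Each $A\xi$ extends holomorphically to a fixed neighbourhood of $[c,d]$, with bound $C\|\xi\|$. Approximation by polynomials shows that the eigenvalues of $T$ decay at least geometrically.

So either $T$ has finite rank, or the ratio of consecutive eigenvalues is infinitely often below a fixed number less than one. In both cases there are $\theta>0$ and arbitrarily small $\nu>0$ with
$$|\nu-\alpha|\ge\theta(\nu+\alpha)\quad\text{for all }\alpha\text{ in the spectrum of }T. \tag{15}$$

For small $q\in Y$, the zeros of $V_{w+q}$ near the graph of $x_0$ form an analytic graph $x_0+\xi_q$, with $\|\xi_q\|_{C^r}\le C_r\|q\|$. The mean value theorem gives, pointwise, $0=A^*q+(\beta+O(\|q\|))\xi_q$. Thus
$$\xi_q=-\beta^{-1}A^*q+\xi_q',\qquad \|\xi'_q\|\le C\|q\|\,\|A^*q\|,$$
where the prime is only a label. By (6),
$$F(x_0+\xi_q)=F(x_0)-Tq+A\xi'_q+R_q,\qquad \|R_q\|\le C\|A^*q\|^2 .$$

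Write $y_\delta=F(x_0)+\nu(w+q_0)$. The residual of $x_0+\xi_q$ equals $\nu(w+q)$ exactly when
$$q=\Phi(q):=(\nu-T)^{-1}(\nu q_0-A\xi'_q-R_q).$$
In that case $x_0+\xi_q$ is stationary.

Use the norm $\|q\|_\nu=\|(I+T/\nu)^{1/2}q\|$. It satisfies $\|q\|\le\|q\|_\nu$ and $\|A^*q\|\le C\sqrt\nu\,\|q\|_\nu$. From (15) and $\|(\nu+T)^{-1/2}A\|\le C$ we obtain
$$\|\Phi(q)\|_\nu\le\theta^{-1}\|q_0\|+C\nu^{-1/2}\|\xi'_q\|+C\nu^{-1}\|R_q\|\le\varepsilon/2+C\|q\|_\nu^2,$$
with $C$ independent of $\nu$. So $\Phi$ maps the ball $\|q\|_\nu\le\varepsilon$ into itself when $\varepsilon$ is small.

The map $\Phi$ is continuous. It is compact, because $T$ is compact and the $\xi_q$ are bounded in $C^1$. Schauder's theorem gives a fixed point. Q.E.D.

Put $s_0=(a+b)/2$. We call a stationary point $\bar x\in\mathcal S$ with residual $\bar u$ *repelling* if $\partial_zV_{\bar u}>0$ on its graph and
$$(z-\bar x(s_0))V_{\bar u}(s_0,z)>0\quad\text{for } z\in[z_0,z_1],\ z\ne\bar x(s_0).$$

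**Theorem 4.2** *For each $j\ge1$ there is a dense open set $\mathcal A_j\subset\mathcal S$ with the following property. If $x^+\in\mathcal A_j$ and $\delta$ is small enough, there is a repelling real analytic stationary point $\bar x$ with $\|\bar x-x^+\|_{C^j}<1/j$. The norm of its residual has a positive lower bound independent of $y_\delta$.*

*Proof.* Polynomials are dense in $\mathcal S$. It suffices to find an open set of such $x^+$ in any given $C^r$ ball about a polynomial $x_*$, where $r\ge j$.

Let $L=\hat B\cup(\{s_0\}\times[z_0,z_1])$. Put $h=h_0$ on $\hat B$, and extend it by constants along the two protruding segments. Fix a nonzero $\chi\in C_c^\infty(a,b)$. For $x_0$ near $x_*$, define $v\in Y$ by
$$(v,p)=\frac14\int_a^b\chi(s)^2\,\partial_zV_p(s,x_0(s))\,ds .$$
The derivative of a harmonic function is a weighted mean over a circle. Using circles of a fixed small radius, we represent $v$ by a measure on $\hat B$. This measure satisfies the hypothesis of Proposition 3.3, with $\kappa$ independent of $x_0$.

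The proposition gives $x_0$, as close to $x_*$ as we wish, together with $\lambda>0$ and $w$. If the approximation of $\operatorname{Im}h$ is close enough, then $\partial_zV_w>0$ on $B$, and $V_w$ has the signs required for repulsion on the rest of the vertical segment. The same holds for $w+q$ when $q$ is small.

Take $\varepsilon\le\|w\|/2$ in Lemma 4.1 small enough for this, and so that $C_r\varepsilon$ is small. By (13), choose a smooth $\psi$ with
$$\|v+F'(x_0)\psi-\lambda w\|\le\lambda\theta\varepsilon/8.$$
For $\nu$ in the sequence of Lemma 4.1, put
$$\alpha=(\nu/\lambda)^{1/2},\qquad N=\alpha^{-1/(r+1)},\qquad x^+=x_0+\alpha\chi\cos Ns+\alpha^2\psi .$$
Then $x^+\to x_0$ in $C^r$ as $\nu\to0$. Taylor's formula, (7) and the identity $2\cos^2Ns=1+\cos2Ns$ give
$$F(x^+)-F(x_0)=\alpha^2\bigl(v+F'(x_0)\psi+o(1)\bigr).$$
So $F(x^+)$ satisfies (14) strictly when $\nu$ is small. The same is then true for all nearby solutions and all sufficiently accurate data. Lemma 4.1 completes the proof. Q.E.D.

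Part (i) of Theorem 1.1 follows for every $x^+\in\bigcap_j\mathcal A_j$.

## 5 Failure of the Algorithm from Open Sets

One might expect a repelling point to be harmless, since nearby iterates move away from it. We show that they can do so through a narrow spike, which reaches the depth bounds before the residual changes appreciably.

**Theorem 5.1** *Let $\bar x$ be a repelling stationary point for the exact data, with residual $\bar u$. Fix the parameters of Algorithm 2.1. Every $C^\infty$ neighbourhood of $\bar x$ contains a nonempty open set of initial guesses for which (3) holds with $\sigma=\|\bar u\|/2$, for all sufficiently small $\delta$.*

*Proof.* The quotient $V_{\bar u}(s,z)/(z-\bar x(s))$ extends continuously across the graph and is positive for $s=s_0$. So there are $\beta_1>0$ and an interval $E_0$ around $s_0$ with
$$(z-\bar x(s))V_{\bar u}(s,z)\ge\beta_1(z-\bar x(s))^2\quad\text{on }E_0\times[z_0,z_1]. \tag{16}$$
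Let $2m$ be the distance from the range of $\bar x$ to $\{z_0,z_1\}$, and put $\beta(s)=\partial_zV_{\bar u}(s,\bar x(s))$.

Let $E\subset E_0$ be an open interval of small length $\ell$, and take a nonzero $\chi\in C_c^\infty(E)$. Choose $r$ so that the given neighbourhood contains a $C^r$ ball about $\bar x$. With $\alpha=N^{-r-1}$, consider smooth initial guesses and noise levels such that
$$\|x_1-\bar x-\alpha\chi\cos Ns\|_{C^r}<\alpha^2,\qquad \delta\le\alpha^2 .$$
For large $N$ these $x_1$ form an open subset of the neighbourhood. We fix $\ell$ first and $N$ afterwards. The symbols $O$ and $o$ refer to $N\to\infty$, and constants $C$ are independent of both $\ell$ and $N$.

*Step 1: the first accepted step.* By (6) and (7), $u_1=\bar u+O(\alpha^2)$. Hence, uniformly in $s$,
$$g:=F'(x_1)^*u_1=\alpha\beta\chi\cos Ns+O(\alpha^2).$$
Applying (6) and (7) again gives $\|F'(x_1)g\|=O(\alpha^2)$. The untruncated first cg step has length $\|g\|^3/\|F'(x_1)g\|^2$, which tends to infinity. So, until a step is accepted, the trial steps are
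$$\xi=\Delta_k\,g/\|g\|.$$
They are $O(\alpha)$ outside $E$, and they satisfy $F'(x_1)\xi=O(\alpha)$ and $0<Pred=O(\alpha)$.

Suppose that $\tau_3m\le\|\xi\|_\infty\le m$. Then $x_1+\xi\in D$, the norm $\|\xi\|$ is bounded below independently of $N$, and $\|\xi\|^2\le\ell m^2+o(1)$. By (5), (6) and (16),
$$Ared\ge\beta_1\|\xi\|^2-C\|\xi\|^4-o(1)\ge\tfrac12\beta_1\|\xi\|^2$$
for small $\ell$ and large $N$. Thus $Ared/Pred\to\infty$, and such a step is accepted.

If $\ell<\Delta_1^2/(4m^2)$, the first trial step has $\|\xi\|_\infty>m$. Each rejection multiplies the trial step by a factor in $[\tau_3,\tau_4]$. Therefore some step is accepted, and the first accepted step has $\|\xi\|_\infty\ge\tau_3m$.

Call the resulting iterate $x_{k_1}$. If it lies outside $D$, there is nothing more to prove. Otherwise, with $m_1=\tau_3m/2$ and $e_k=\|x_k-\bar x\|+\delta$, there is $s_1\in E$ such that
$$|x_{k_1}(s_1)-\bar x(s_1)|\ge m_1,\qquad e_{k_1}\le2z_1\sqrt\ell .$$

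*Step 2: the later steps.* Write the accepted steps in the form (8), and put $\rho_i=0$ for rejected steps. Let
$$\Theta_k=\sum_{k_1\le i<k}\rho_i,\qquad \Theta=\frac{2z_1}{\beta_1m_1}.$$
We claim that, as long as the iterates lie in $D$,
$$|x_k(s_1)-\bar x(s_1)|\ge m_1+\tfrac12\beta_1m_1\Theta_k,\qquad e_k\le e_{k_1}\exp\bigl(C(1+\Theta)\Theta_k\bigr). \tag{17}$$

Assume (17) for $k$. The first inequality implies $\Theta_k\le\Theta$, so the second gives $e_k\le C\sqrt\ell$. Suppose the next step is accepted and stays in $D$. Then $\|p-\bar u\|\le C\ell^{1/4}$ by (9). For small $\ell$ it follows that
$$|V_p-V_{\bar u}|\le\beta_1m_1/2\quad\text{on }[a,b]\times[z_0,z_1].$$
By (16), the step moves $x_k(s_1)$ away from $\bar x(s_1)$ by at least $\rho_k\beta_1m_1/2$. This proves the first inequality for $k+1$, and hence $\rho_k\le\Theta$. The last bound in (9) now proves the second.

Thus $\|u_k-\bar u\|\le C\sqrt\ell\le\|\bar u\|/2$ for small $\ell$. Q.E.D.

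Theorems 4.2 and 5.1 give part (ii) of Theorem 1.1 for every $x^+\in\bigcap_j\mathcal A_j$.

## 6 Local Minimizers near the Solution

We now prescribe a field that attracts the interface and has a second well just beside it. The existence argument passes to the convex hull of the attainable data. This convexification is familiar from optimization over measures [2].

**Theorem 6.1** *For each $j\ge1$ there is a dense open set $\mathcal B_j\subset\mathcal S$ such that, within uniform distance $1/j$ of any $x^+\in\mathcal B_j$, there are a local minimizer and an open set $\mathcal U$ as in Theorem 1.1(iii). Moreover, (3) holds for $x_1\in\mathcal U$ and small $\delta$ for every iteration whose steps satisfy (8) and do not increase $J$.*

*Proof.* Fix a polynomial $x_*\in\mathcal S$ and a small $\eta>0$. We construct an open set of suitable $x^+$ arbitrarily close to $x_*$ in $C^\infty$.

*Step 1: the field.* Put $z_*=x_*(s_0)+\eta$ and $z_b=x_*(s_0)+\eta/2$, and take $\vartheta$ much smaller than $\eta$. Let $B_2$ and $\hat B_2$ be the closed squares with centre $(s_0,z_*)$ and half-sides $2\vartheta$ and $3\vartheta$. Let $L$ consist of $\hat B$, $\hat B_2$ and the segment of the line $s=s_0$ that joins them.

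Put $h=-h_0$ on $\hat B$ and $h=s_0+iz_*-\zeta$ on $\hat B_2$. On the segment choose $h$ continuous, with imaginary part so negative that
$$\operatorname{Im}h(s_0,z_b)<-2z_1,\qquad \int_{z'}^{z''}\operatorname{Im}h(s_0,z)\,dz\le-1$$
whenever $|z'-x_*(s_0)|\le\vartheta$ and $|z''-z_*|\le\vartheta$.

Let $\mathcal W\subset Y$ be the open set of those $p$ for which:

(a) $-2<\partial_zV_p<-\beta_0$ on $B\cup B_2$;

(b) on each vertical section of $B$ or $B_2$, the function $V_p$ has a zero at distance less than $\vartheta$ from the midpoint;

(c) $V_p(s_0,z_b)<-2z_1$.

It contains every $p$ with $|V_p-\operatorname{Im}h|_L$ small enough. Apply Proposition 3.3 to the vectors defined by
$$(v,p)=-\int_{x_0(s_0)}^{z''}V_p(s_0,z)\,dz,\qquad |z''-z_*|\le\vartheta .$$
We obtain $x_0$ near $x_*$ such that each of them has projection $\lambda w$ with $\lambda>0$ and $w\in\mathcal W$.

The number $V_{\lambda w}(s_0,z'')$ depends continuously on $z''$. It is positive at $z_*-\vartheta$ and negative at $z_*+\vartheta$. Fix $z''$ where it vanishes, together with the corresponding $v,\lambda,w$.

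*Step 2: the solution.* Choose $\varepsilon>0$ so that the ball $\mathcal W_0=\{\|p-w\|<2\varepsilon\}$ lies in $\mathcal W$, and so that (c) holds on $\mathcal W_0$ with $s_0$ replaced by any $s$ in a fixed neighbourhood of $s_0$.

Let $E=(s_0,s_0+\ell)$ with $\ell$ small. Let $\mathcal T$ be the set of measurable functions whose graphs lie in $B_2$ over $E$ and in $B$ elsewhere. For $p\in\mathcal W$, let $x_p\in\mathcal T$ be the function on whose graph $V_p$ vanishes.

We have $x_w=x_0$ outside $E$, and (4) gives $F(x_0)-F(x_w)=\ell v+O(\ell^2)$. By (13), there is a smooth $\psi$, independent of $\ell$, such that $x^+=x_0+\ell\psi$ satisfies
$$\|F(x^+)-F(x_w)-\nu w\|<\varepsilon\nu,\qquad \nu=\lambda\ell, \tag{18}$$
for small $\ell$. Condition (18) is open in $x^+$. From now on $x^+$ is any interface near $x_*$ that satisfies it, and $y=F(x^+)$.

*Step 3: the minimizer.* For $p\in\mathcal W$ and $x\in\mathcal T$, (4) and (a) give
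$$(F(x_p)-F(x),p)\ge\frac{\beta_0}{2}\|x-x_p\|^2\ge\frac{\beta_0}{2\Lambda^2}\|F(x)-F(x_p)\|^2. \tag{19}$$
The inequality between the outer terms defines a closed convex set of values $F(x)$. It therefore holds on the closed convex hull $\mathcal C$ of $F(\mathcal T)$. So $F(x_p)$ is the unique maximizer of $(\cdot,p)$ on $\mathcal C$.

Let $\Pi$ be the metric projection onto $\mathcal C$. Then $\Pi(F(x_w)+\nu w)=F(x_w)$. Since $I-\Pi$ is nonexpansive, (18) shows that $\bar u=y-\Pi y$ satisfies $\|\bar u/\nu-w\|<\varepsilon$. In particular $\bar u/\nu\in\mathcal W$, so $\bar u\ne0$.

The point $\Pi y$ maximizes $(\cdot,\bar u)$ on $\mathcal C$, so it equals $F(\bar x)$ with $\bar x=x_{\bar u/\nu}$. Thus $\bar x$ is stationary, with residual $\bar u$. By (5) and (19),
$$\|y-F(x)\|^2\ge\|\bar u\|^2+\beta_0\nu\|x-\bar x\|^2\qquad(x\in\mathcal T). \tag{20}$$
By (b), $\mathcal T$ contains an $L^\infty$ ball about $\bar x$. Hence $\bar x$ is a strict local minimizer, and $\|\bar x-x^+\|_\infty<2\eta$.

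*Step 4: trapping.* Constants may now depend on $\nu$. For a small $\kappa>0$, let $I_\kappa$ be the union of the open intervals of length $\kappa$ centred at the endpoints of $E$. Let $\mathcal T_\kappa$ be the set of continuous $x\in D$ that agree with an element of $\mathcal T$ outside $I_\kappa$.

Replace $\bar x$ by its linear interpolant on $I_\kappa$, and let $\mathcal U$ be the open ball of radius $\kappa$ in $C[a,b]$ about the result. Then $\mathcal U\subset\mathcal T_\kappa$, and $\mathcal U$ lies within $3\eta$ of $x^+$.

Let $x_1\in\mathcal U$ and $\delta\le\kappa$. Since $J$ does not increase, every iterate $x$ satisfies $\|y-F(x)\|\le\|\bar u\|+C\kappa$. Suppose that $x\in\mathcal T_\kappa$. Replacing $x$ by $\bar x$ on $I_\kappa$ changes $F(x)$ by at most $C\kappa$, so (20) gives
$$\|x-\bar x\|\le C\sqrt\kappa. \tag{21}$$

Let the next iterate $x+\xi$ lie in $D$. By (9), $p/\nu\in\mathcal W_0$ when $\kappa$ is small. Being continuous, $x$ takes the value $z_b$ at some point of $I_\kappa$. At that point (c) gives
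$$0<x+\xi\le z_1-2\rho\nu z_1.$$
Hence $\rho\nu\le1/2$. By (a), outside $I_\kappa$ the new value $x(s)+\rho V_p(s,x(s))$ lies between $x(s)$ and $x_{p/\nu}(s)$. So $x+\xi\in\mathcal T_\kappa$.

By induction, (21) holds as long as the iterates stay in $D$. For small $\kappa$ this gives (3) with $\sigma=\|\bar u\|/2$.

*Step 5: the Landweber iteration.* It remains to check, within the same induction, that a Landweber step stays in $D$ and does not increase $J$. By (21), the current residual satisfies $u/\nu\in\mathcal W_0$ and
$$\|u\|\le2\|\bar u\|\le4\Lambda\eta\sqrt{b-a}.$$
If $\eta$ was chosen small enough, then $\rho|\partial_zV_u|\le1/2$ on $[a,b]\times[z_0,z_1]$.

The map $z\mapsto z+\rho V_u(s,z)$ is therefore increasing. By (a) and (b), it maps each vertical section of $B$ or $B_2$ into itself. For $s\in I_\kappa$, it also maps the smallest interval containing both sections into itself. So the iterates remain in $D$. Finally, (5) gives
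$$J(x)-J(x+\xi)\ge\Bigl(\frac2\rho-\frac1{2\rho}-\Lambda^2\Bigr)\|\xi\|^2\ge0.$$
Q.E.D.

*Proof of Theorem 1.1.* The set $\mathcal S$ is open in a Fréchet space. By Baire's theorem, $\mathcal G=\bigcap_j(\mathcal A_j\cap\mathcal B_j)$ is a dense $G_\delta$ subset of it. Theorems 4.2, 5.1 and 6.1 give the three assertions. Q.E.D.

**Remark 6.2** The bounded interval is essential to these constructions. For a periodic interface over the whole line, $V_u$ is bounded and harmonic beyond the graph. If it vanishes on a continuous periodic graph, the maximum principle forces $u=0$. The periodic problem therefore has no continuous stationary points with nonzero residual.

## 7 Conclusion

For the gravimetry equation on an interval, smoothness of the solution and closeness of the initial guess do not ensure convergence of the trust region-cg algorithm. At a generic smooth solution, no weakening of the tangential cone condition can give convergence from a whole neighbourhood.

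The results have three limits. We have not decided whether a particular analytic interface, such as the parabola tested in [16], has the properties in Theorem 1.1, although arbitrarily small smooth perturbations of it do. Part (ii) does not describe a run after it has left the depth bounds. The local minimizers in part (iii) have two jumps, and we claim their closeness to the solution only in the uniform norm.
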